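# Estimating optimal welfare versus learning an optimal policy under local differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much cheaper it can be to estimate the welfare of the best policy in a class than to learn a nearly optimal member of that class. The data come from a fairly randomized binary trial with $d$ strata. Each participant sends one $\varepsilon$-locally private message, with $0<\varepsilon\le1$, and collection may be sequentially interactive. Suppose that $n$ participants suffice to estimate optimal welfare within $\alpha$ at every population, and put $t=n\varepsilon^2$. When the stratum probabilities are unknown, every policy class can then be learned to regret $O(\alpha)$ with effective resource $t^{3/2}/\alpha$, up to factors logarithmic in $t$ and $d$. When they are public, resource $O(t^2)$ suffices, without interaction and without dependence on $d$. Classes of randomized policies show that neither exponent, $3/2$ or $2$, can be lowered. We also settle cutoff rules on $d$ ordered strata. At a fixed small accuracy, and up to $\log\log d$ factors, their optimal welfare requires resource $(\log d)^{2/3}$, whereas learning requires $\log d$. Noninteractive welfare estimation for this class requires at least order $(\log d)^2$.

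## 1 Introduction

A trial can be asked how much welfare the best treatment policy would deliver. It can also be asked for that policy. The first answer is one number, so one may hope to obtain it from far fewer participants and use it to decide whether the second is worth pursuing. This hope matters especially under local differential privacy, where learning a high-dimensional object is expensive.

The manuscript [FBW] studies the first question when every policy is allowed and the strata are publicly known to be uniform. At small accuracy $\alpha$, the effective resource $n\varepsilon^2$ must be of order $d^2/(\alpha^2\log d)$. A private histogram learns the policy with resource $O(d^2/\alpha^2)$, so the saving is only logarithmic. That manuscript leaves policy regret and unknown stratum probabilities to future work.

This paper finds the largest possible saving over all policy classes. Let $t$ be the resource needed to estimate optimal welfare, and let $t'$ be the resource needed to learn a policy of comparable accuracy. Suppressing logarithms and powers of the accuracy, Theorems 1 and 2 give

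$$
t'\lesssim t^{3/2}\quad\text{(unknown stratum probabilities)},\qquad t'\lesssim t^{2}\quad\text{(public stratum probabilities)},
$$

and classes of randomized policies attain both bounds. Thus the logarithmic gap for the unrestricted class is not typical, but the gap is never worse than these powers.

The exponent $3/2$ comes from two facts. First, any welfare estimator that uses $n$ participants contains a question whose answer, from one participant, carries order $1/n$ information about the optimal policy. Second, if the estimator works for all stratum probabilities, then a nearly optimal policy can be described with roughly $\sqrt t$ bits. The second fact is proved with the higher-order contraction argument of [FBW].

A polynomial gap also occurs for the most familiar policy class, the rules that treat everyone above a cutoff. Locating a good cutoff among $d$ values takes resource of order $\log d$, up to $\log\log d$ factors. Theorem 3 shows that its welfare can be measured with resource $(\log d)^{2/3}$, up to the same factors, and that this exponent is optimal.

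Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 state the results. The appendices contain all proofs.

## 2 Related work

**Welfare estimation and policy learning.** Manski [2004], Kitagawa and Tetenov [2018], and Athey and Wager [2021] evaluate learned treatment rules by regret. Without privacy, Kong and Valiant [2018] and Kong, Valiant and Brunskill [2020] show that optimal performance in linear models can be estimated from far fewer observations than learning requires. Their results assume structure in the covariate law. The example for Theorem 2(b) is a private analogue of this phenomenon. The example for Theorem 2(a) must work for every covariate law.

**Learning from refutation.** Vadhan [2017] and Kothari and Livni [2018] convert nonprivate refutation algorithms into learners. The closest private result is that of Edmonds, Nikolov and Pitassi [2022], building on Edmonds, Nikolov and Ullman [2020]. For noninteractive protocols, they relate agnostic learning and refutation through a factorization norm, with a loss that involves the logarithm of the class size. For interactive protocols, polynomial relations between search and decision are available through statistical queries [Kasiviswanathan et al., 2011; Feldman, 2017]. The contribution here is the optimal exponent for interactive protocols, with no dependence on the size of the class.

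Several tools are borrowed. Lemma 2 follows the information-ratio analysis of Russo and Van Roy [2016], and Chen and Rakhlin [2025] develop a related theory for local privacy. Theorem 1(c) combines two known ideas: simulating queries under a known marginal [Bshouty and Feldman, 2002] and the projection mechanism [Błasiok et al., 2019]. The learning lower bound in Theorem 2 adapts the argument of Arias-Castro, Candès and Davenport [2013].

**Moment matching under privacy.** Moment-matching lower bounds for nonsmooth functionals are developed by Cai and Low [2011] and Wu and Yang [2016]. Issartel [2026] transfers them to noninteractive local privacy, and [FBW, Lemma 3] covers sequential interaction. Lemma 3 below reuses the martingale and coordinate-replacement argument of the latter. It applies that argument to an arbitrary policy class, whose optimal value need not be additive over strata.

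**Ordered covariates.** Interactive private quantile estimation needs resource of order $\log d$ [Aamand et al., 2025]. Noninteractive estimators of rank statistics pay higher powers of $\log d$ [Ghazi et al., 2023]. Hashing prefixes is a classical way to compare two numbers [Nisan, 1993], and priors built from a hidden path appear in Feldman and Xiao [2015]. We know of no earlier occurrence of the rate $(\log d)^{2/3}$ for this problem.

## 3 Randomized trials, policy classes, and local privacy

Throughout, $d\ge2$, $0<\varepsilon\le1$ and $0<\alpha\le1/10$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 3.1 Trial population and policies

A record $(X,A,Y)\in[d]\times\{0,1\}^2$ consists of a stratum, an assignment and an outcome.

**Assumption 1 (Randomized trial).** Records are independent with a common law $P$. The assignment is a fair coin independent of the stratum and the potential outcomes, and $Y$ is the potential outcome of the assigned arm.

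Write $p_j=P(X=j)$, and let $\mu_{aj}\in[0,1]$ be the mean outcome of arm $a$ in stratum $j$. A policy $\pi\in[0,1]^d$ treats stratum $j$ with probability $\pi_j$. It is *deterministic* if $\pi\in\{0,1\}^d$. For a nonempty compact class $\Pi\subseteq[0,1]^d$, define

$$
W_P(\pi)=\sum_j p_j\{\pi_j\mu_{1j}+(1-\pi_j)\mu_{0j}\},\qquad V(P)=\max_{\pi\in\Pi}W_P(\pi).
$$

**Definition 1 (Population models).** The *unknown-strata model* contains all laws satisfying Assumption 1. The *public-strata model* contains those with one given vector $p$.

Unlike [FBW], we do not restrict the arm means to an interior interval.

### 3.2 Private collection and statistical criteria

**Definition 2 (Protocols).** A protocol has an independent public seed and obtains one message from each participant, in a standard-Borel space. Each message kernel may depend on the seed and on earlier messages. For every such history, changing the participant's record changes the probability of any message event by a factor of at most $e^\varepsilon$. The protocol is *noninteractive* if the kernels ignore earlier messages.

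**Definition 3 (Resource requirements).** Fix a model and a class.

- $t_{\rm val}(\alpha)$ is the least $n\varepsilon^2$ for which an $n$-participant protocol returns $\widehat V$ with $\Pr\{|\widehat V-V(P)|\le\alpha\}\ge0.9$ at every $P$ in the model.
- $t_{\rm pol}(\alpha)$ is the least $n\varepsilon^2$ for which an $n$-participant protocol returns $\widehat\pi\in\Pi$ with regret $V(P)-\mathbb E\,W_P(\widehat\pi)\le\alpha$ at every $P$ in the model.

Evaluating a learned policy on fresh participants, and using Markov's inequality, gives $t_{\rm val}(21\alpha)\le t_{\rm pol}(\alpha)+C/\alpha^2$. Our subject is the opposite direction.

### 3.3 The signed experiment

Following [FBW, Proposition 1], put $S=(2A-1)(2Y-1)$. A law $\nu$ of $(X,S)$ is called a *signed law*, and its *contrast* is the vector $v_j=\nu(j,1)-\nu(j,-1)$. In a trial, $v_j=p_j(\mu_{1j}-\mu_{0j})$. Identify $\pi$ with $g=2\pi-1$, and $\Pi$ with the resulting set $\mathcal G\subseteq[-1,1]^d$. Then

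$$
W_P(\pi)=\mathbb EY+\tfrac12\langle g,v\rangle,\qquad V(P)=\mathbb EY+\tfrac12F(v),\qquad F(v)=\max_{g\in\mathcal G}\langle g,v\rangle .
$$

The function $F$ is positively homogeneous, subadditive and 1-Lipschitz in $\ell_1$. Regret is half of the *signed regret* $F(v)-\mathbb E\langle\widehat g,v\rangle$.

Conversely, a holder of $(X,S)$ can draw a fair $A$ and set $2Y-1=S(2A-1)$. This produces a trial record with the same $p$ and $v$, and with $\mathbb EY=1/2$. Hence a welfare estimator of accuracy $\alpha$ estimates $F$ within $2\alpha$ from signed records. Likewise, lower bounds for signed records apply to trials.

## 4 From welfare estimates to policies

### 4.1 A conversion for every policy class

**Theorem 1 (Welfare estimation implies policy learning).** Let $\Pi\subseteq[0,1]^d$ be nonempty and compact. Put $t=t_{\rm val}(\alpha)$ and $L=\log(e+t)$.

**(a)** In the unknown-strata model,
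$$t_{\rm pol}(C\alpha)\le C\,\alpha^{-1}\,t^{3/2}L^2\log(ed).$$

**(b)** In the unknown-strata model, if $\Pi$ is deterministic, then its VC dimension is at most $C\alpha\sqrt t\,L^2$, and
$$\alpha^2\,t_{\rm pol}(C\alpha)\le C\,(\alpha^2t)^{3/2}L^2\log(ed).$$

**(c)** In any public-strata model,
$$t_{\rm pol}(11\alpha)\le C\,t^2,$$
and a noninteractive protocol attains this bound.

Part (b) preserves the parametric rate. If the optimal welfare of a deterministic class can be estimated at rate $\Lambda/\sqrt{n\varepsilon^2}$, then regret $\Lambda^{3/2}/\sqrt{n\varepsilon^2}$ is attainable up to logarithmic factors. Read in the other direction, Theorem 1 turns every regret lower bound into a lower bound for welfare estimation.

### 4.2 Sharpness of the exponents

**Theorem 2 (Both exponents are attained).** For every sufficiently large integer $s$, put $\alpha=\log^{-2}s$. There are two classes of randomized policies, each on at most $s^3$ strata, with the following properties.

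**(a)** For the first class, in the unknown-strata model,
$$t_{\rm val}(\alpha)\le Cs^2\log^{13}s,\qquad t_{\rm pol}(c/\log s)\ge c\,s^3/\log s .$$

**(b)** For the second class, with public uniform strata,
$$t_{\rm val}(\alpha)\le Cs\log^{13}s,\qquad t_{\rm pol}(c/\log s)\ge c\,s^2/\log s .$$

Both lower bounds hold even if the learner knows that the strata are uniform and may return a policy outside the class.

Here $c/\log s$ eventually exceeds every constant multiple of $\alpha$. The exponents in Theorem 1(a) and (c) therefore cannot be lowered, even at the price of any fixed power of $L\log(ed)/\alpha$.

### 4.3 Analytical ingredients

Lemma 1 extracts from a welfare estimator a single-participant channel that responds to every contrast with large value. Lemma 2 applies this channel to the difference between the population and its current posterior mean. It thereby selects among $M$ policies with resource $O(t\log M)$. Lemma 3 bounds the Rademacher complexity of the class, which limits the number of policies that must be considered.

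The classes in Theorem 2 add up $s$ weak features, one from each of $s$ groups. Their optimal value is essentially an average over groups and can be estimated from a few groups. A learner must search a substantial share of all the groups. Under an unknown covariate law, heavy strata can distort the average, and finding them costs about $s^2$. This cost is what separates the two exponents.

## 5 Cutoff rules and interpretation

### 5.1 Matching bounds for cutoff rules

A cutoff rule treats exactly the strata $j\ge j_0$, for some $j_0\in\{1,\dots,d+1\}$.

**Theorem 3 (Cutoff rules).** Let $\Pi$ be the class of cutoff rules, in the unknown-strata model. Let $d$ exceed a universal constant, and put $b=\lceil\log_2d\rceil$. Then

$$
c\,b^{2/3}\le t_{\rm val}(\alpha)\le C\alpha^{-8}\,b^{2/3}\log(b/\alpha),
\qquad
c\,b\le t_{\rm pol}(\alpha)\le C\alpha^{-3}\,b\log(b/\alpha).
$$

The lower bound for learning also holds for learners that may return any policy. Noninteractive welfare estimation at accuracy $\alpha$ requires $n\varepsilon^2\ge c\,b^2$.

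The two bounds on $t_{\rm val}$ are the new part. The learning bounds and the noninteractive bound are in line with the work cited in Section 2, and they follow from the same proof.

The estimator never reads a candidate cutoff in full. It divides the $b$ binary digits into $k$ blocks and refers to heavy prefixes by short random names. It then reads a few randomly chosen blocks. Reading a block costs about $b/k$, and measuring the participants who separate from the cutoff within that block costs about $k^2$. These costs balance at $k=b^{1/3}$.

### 5.2 Interpretation for welfare reporting

A private pilot study can measure the value of targeting with polynomially fewer participants than are needed to carry out the targeting. Theorem 1 limits this advantage for every class, and the limit is stricter when the estimate must be valid for all covariate distributions.

The finding of [FBW] that interaction brings no gain depends on its setting. For cutoff rules with unknown stratum probabilities, interaction reduces the requirement from at least order $b^2$ to about $b^{2/3}$.

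### 5.3 Limitations and future work

Theorem 2 uses randomized policies. We do not know whether $3/2$ is optimal in Theorem 1(b). Theorem 3 does not decide this, because its gap is smaller than the factor $\log d$.

The learners in Theorem 1(a) and (b) come from a minimax argument and need not be computationally efficient. Constants, logarithmic factors and the powers of $\alpha$ in the examples are not optimized. Protocols that revisit participants are not covered.

# Appendices

## A Channel bounds and policy selection

### A.1 Standard facts

**Queries.** Let $\phi$ map records into $\mathbb R^M$, with $\|\phi\|_1\le1$. Adding independent Laplace noise of scale $2/\varepsilon$ to each coordinate is $\varepsilon$-private. By Bernstein's inequality, averaging such messages estimates every coordinate of $\mathbb E\phi$ within $\gamma\le1$, with failure probability $\zeta$, at resource $C\gamma^{-2}\log(2M/\zeta)$. We call this a *query of tolerance* $\gamma$. Different queries use different participants.

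**Contraction.** Let $K$ be an $\varepsilon$-private channel with densities $k(z\mid o)$, and put $k_*(z)=\min_ok(z\mid o)$. Every output density $K\nu$ lies between $k_*$ and $e^\varepsilon k_*$. Using $\mathrm{KL}\le\chi^2$ gives

$$
|K\nu-K\nu'|\le(e^\varepsilon-1)\,\mathrm{TV}(\nu,\nu')\,k_*,\qquad
\mathrm{KL}(K\nu\,\|\,K\nu')\le3\varepsilon^2\,\mathrm{TV}(\nu,\nu')^2. \tag{1}
$$

Suppose that $\nu,\nu'$ are signed laws with the same stratum probabilities. Then

$$
K\nu-K\nu'=\varepsilon k_*\langle f_z,v-v'\rangle,\qquad f_z(j)=\frac{k(z\mid j,1)-k(z\mid j,-1)}{2\varepsilon k_*(z)}\in[-1,1].
$$

Define the *probe* of $K$ to be the random vector $f=f_z$, with $z$ drawn from the subprobability density $k_*$, and $f=0$ with the remaining probability. Then

$$
\mathrm{KL}(K\nu\,\|\,K\nu')\le\varepsilon^2\,\mathbb E\langle f,v-v'\rangle^2. \tag{2}
$$

**Separation.** Suppose that a valid welfare estimator is run on two laws whose optimal welfares differ by more than $2\alpha$. The two transcript laws have total variation at least $0.8$, and hence divergence at least $1.28$. Apply this with $Y$ independent of $(X,A)$, of mean $1/2$ or $1/2+3\alpha$. The chain rule and (1) give

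$$
t_{\rm val}(\alpha)\ge c/\alpha^2. \tag{3}
$$

### A.2 A single informative message

For the rest of Appendices A and B, fix a welfare estimator of accuracy $\alpha$ with $n$ participants, and put $t=n\varepsilon^2$. Let $\nu_p$ be the signed law with stratum probabilities $p$ and zero contrast.

**Lemma 1 (One-message witness).** For each $p$ allowed by the model, there is an $\varepsilon$-private channel $K_p$ such that every signed law $\nu$ in the model, with contrast $v$, satisfies

$$F(v)\le5\alpha+8\alpha\sqrt{n\,\chi^2(K_p\nu\,\|\,K_p\nu_p)}.$$

*Proof.* The channel draws $i$ uniformly from $[n]$. It simulates the estimator's seed and first $i-1$ messages under $\nu_p$. It then applies the $i$th kernel to its input, and outputs $i$, the simulated history and the new message. This channel is $\varepsilon$-private.

Assume $F(v)>5\alpha$. Put $\lambda=5\alpha/F(v)$ and $\nu'=(1-\lambda)\nu_p+\lambda\nu$, which belongs to the model. The values of $F$ at $\nu_p$ and $\nu'$ are $0$ and $5\alpha$. Separation and the chain rule give

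$$
1.28\le n\,\mathrm{KL}(K_p\nu_p\,\|\,K_p\nu')\le n\int\frac{(K_p\nu'-K_p\nu_p)^2}{K_p\nu'}\le e\,n\lambda^2\chi^2(K_p\nu\,\|\,K_p\nu_p).
$$

The claim follows because $25e/1.28<64$. ∎

### A.3 Selection at logarithmic cost

**Lemma 2 (Policy selection).** Let $\mathcal G_0\subseteq\mathcal G$ be finite. Suppose that $\max_{g\in\mathcal G_0}\langle g,v\rangle\ge F(v)-\zeta$ throughout the model. Then

$$t_{\rm pol}(\zeta/2+6\alpha)\le C\,t\log(2|\mathcal G_0|).$$

*Proof.*

1. *A Bayesian protocol.* Fix a finitely supported prior on signed laws. Let $G\in\mathcal G_0$ maximize $\langle g,v\rangle$, with ties broken by a fixed rule. Given the messages so far, let $\bar\nu$ be the posterior mean of the signed law. Let $\bar\nu_g$ be its posterior mean given also $G=g$. Denote their contrasts by $\bar v$ and $\bar v_g$, and the stratum probabilities of $\bar\nu$ by $p$.

   The next participant uses $K_p$. Given the past and $G=g$, that participant's record has law $\bar\nu_g$. The information gained about $G$ is therefore the posterior average of
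   $$D_g=\mathrm{KL}(K_p\bar\nu_g\,\|\,K_p\bar\nu).$$

2. *Information controls regret.* Let $\bar\nu^-$ be $\bar\nu$ with the sign reversed, so that $\nu_p=(\bar\nu+\bar\nu^-)/2$. The law $\nu=(\bar\nu_g+\bar\nu^-)/2$ belongs to the model and has contrast $(\bar v_g-\bar v)/2$.

   All output densities are at most $e\,K_p\nu_p$, and $x\log(x/y)-x+y\ge(x-y)^2/(2\max\{x,y\})$. Hence
   $$\chi^2(K_p\nu\,\|\,K_p\nu_p)=\frac14\int\frac{(K_p\bar\nu_g-K_p\bar\nu)^2}{K_p\nu_p}\le\frac e2D_g .$$
   Lemma 1 now gives
   $$\langle g,\bar v_g-\bar v\rangle\le2F\big((\bar v_g-\bar v)/2\big)\le10\alpha+19\alpha\sqrt{nD_g}.$$

   Let $\widehat g\in\mathcal G$ maximize $\langle g,\bar v\rangle$. Since $\langle\widehat g,\bar v\rangle\ge\langle g,\bar v\rangle$ for every $g$, its posterior signed regret is at most $\zeta$ plus the posterior average of $\langle g,\bar v_g-\bar v\rangle$.

3. *Summation.* Over $N$ participants, the expected information gains sum to at most $\log|\mathcal G_0|$. Return the $\widehat g$ computed just before a uniformly chosen participant. By Jensen's inequality, the Bayes signed regret is at most
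   $$\zeta+10\alpha+19\alpha\sqrt{n\log|\mathcal G_0|/N}.$$
   This is at most $\zeta+11\alpha$ for $N=\lceil361\,n\log(2|\mathcal G_0|)\rceil$.

4. *Removal of the prior.* The signed regret of every $N$-participant protocol is $C(N+1)$-Lipschitz in the signed law, for total variation. Choose a finite net of the model on which all these functions are approximated within $\alpha/2$. The attainable regret vectors on the net form a convex set, because the public seed can mix protocols. The minimax theorem then gives a protocol whose signed regret is at most $\zeta+11.5\alpha$ on the net. Its signed regret is at most $\zeta+12\alpha$ everywhere. ∎

## B Moment matching and the size of a policy class

Let $e_j$ denote a coordinate vector, and let $\sigma_1,\sigma_2,\dots$ be independent fair signs.

**Lemma 3 (Rademacher bound).** In the unknown-strata model, there is an integer $m\le C\sqrt t\,L^2/\alpha$ such that, for all $x_1,\dots,x_m\in[d]$,

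$$R:=\mathbb E\,F\Big(\frac1m\sum_{i=1}^m\sigma_ie_{x_i}\Big)\le112\alpha .$$

*Proof.* For a large universal constant $C_1$, set

$$D=\lceil C_1L\rceil,\qquad U=1+2D^2/\alpha,\qquad m=\lceil C_1U\sqrt t\,\rceil .$$

By (3), we may take $C_1$ so large that $m\ge\max\{U,\,U\sqrt t,\,\alpha^{-2}\}$. Also $m\le CC_1^3L^2t$.

1. *Two weight distributions.* By the Markov brothers' inequality, every polynomial $Q$ of degree at most $D$ satisfies $|Q(2)-Q(1)|\le\alpha\sup_{[1,U]}|Q|$. The Hahn–Banach and Riesz theorems represent this functional by a signed measure $\kappa$ on $[1,U]$ with $|\kappa|([1,U])\le\alpha$. Put $\lambda(dw)=\kappa(dw)/w$, with Jordan parts $\lambda^\pm$. Then
   $$\int w^k\,d\lambda=2^{k-1}-1\quad(1\le k\le D),\qquad \int d|\lambda|\le\int w\,d|\lambda|\le\alpha .$$

   Complete the two measures
   $$(1-\alpha)(\delta_1+\lambda^+),\qquad(1-\alpha)\big(\tfrac12\delta_0+\tfrac12\delta_2+\lambda^-\big)$$
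   to probability measures $\rho_0,\rho_1$ by adding mass at zero. Their moments agree through degree $D$, and their means are at most $1.1$. A draw from $\rho_a$ can be written as $1+a\sigma+\xi$, where $\xi=0$ outside an event of probability $\alpha$ and $\mathbb E|\xi|\le2\alpha$.

2. *Two priors.* Fix a signed law $\nu_*$ with zero contrast. Under prior $a\in\{0,1\}$, draw $w_1,\dots,w_m$ independently from $\rho_a$. If $\sum_iw_i\le3m$, use the population
   $$\nu_w=\frac1{4m}\sum_i\big(w_i\delta_{(x_i,1)}+\delta_{(x_i,-1)}\big)+\Big(1-\frac1{4m}\sum_i(w_i+1)\Big)\nu_* .$$
   Otherwise use $\nu_*$. In the first case the contrast is $(4m)^{-1}\sum_i(a\sigma_i+\xi_i)e_{x_i}$.

3. *Replacing one weight.* Change the law of the weights from $\rho_0$ to $\rho_1$ one at a time. Consider weight $i$, and condition on the others. By Chernoff's inequality, their sum is at most $2m$ except with probability $e^{-cm/U}$. In that case the population is affine in $w_i\in[0,U]$, with slope $(\delta_{(x_i,1)}-\nu_*)/(4m)$.

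   Relative to $w_i=0$, the transcript therefore has likelihood ratio
   $$\prod_{l=1}^n(1+w_i\,s_l)=\sum_kw_i^k\,E_k,$$
   where $E_k$ is the $k$th elementary symmetric polynomial in the scores $s_l$. Under $w_i=0$ the scores are martingale differences, and $|s_l|\le\varepsilon/(2m)$ by (1).

   Let $E_{k,l}$ be the same polynomial in the first $l$ scores. In the recursion $E_{k,l}=E_{k,l-1}+s_lE_{k-1,l-1}$, the two terms are orthogonal. Induction gives
   $$\mathbb EE_k^2\le\binom nk\Big(\frac{\varepsilon}{2m}\Big)^{2k}\le(2U)^{-2k}.$$
   The terms with $k\le D$ cancel between $\rho_0$ and $\rho_1$, and the remaining moments differ by at most $U^k$. The replacement thus changes the transcript law by at most $2^{-D}$ in total variation.

   Summing over $i$, the two transcript mixtures are within $m(2^{-D}+e^{-cm/U})$. This is at most $0.01$ for large $C_1$.

4. *Conclusion.* By Markov's inequality, $m^{-1}\sum_i|\xi_i|\le40\alpha$ with probability at least $0.95$. By the Efron–Stein inequality, $F(m^{-1}\sum_i\sigma_ie_{x_i})$ has variance at most $1/m\le\alpha^2$. It is therefore within $5\alpha$ of $R$ with probability at least $0.95$. Finally, $\sum_iw_i\le3m$ with probability at least $0.99$.

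   Under prior $a$, the estimate of $F$ is consequently within $14\alpha$ of $aR/4$ with probability at least $0.79$. If $R>112\alpha$, these two events are disjoint. This contradicts Step 3. ∎

## C Proofs of the main results

### Proof of Theorem 1

1. *Part (a).* Take $m$ from Lemma 3. There are at most $(2d)^m$ vectors of the form $\widehat v=m^{-1}\sum_is_ie_{x_i}$ with $s_i=\pm1$. Let $\mathcal G_0$ contain one maximizer of $\langle g,\widehat v\rangle$ for each of them.

   Given a signed law with contrast $v$, form $\widehat v$ from $m$ independent draws. Symmetrization and Lemma 3 give $\mathbb EF(\pm(\widehat v-v))\le224\alpha$. Some realization therefore has $F(\widehat v-v)+F(v-\widehat v)\le448\alpha$. Its maximizer $\widehat g$ satisfies
   $$F(v)-\langle\widehat g,v\rangle\le F(v-\widehat v)+F(\widehat v-v). \tag{4}$$
   Apply Lemma 2 with $\zeta=448\alpha$.

2. *Part (b).* Suppose that $q\ge1$ strata are shattered.

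   First assume $\alpha<1/112$. If $m\le q$, distinct shattered $x_i$ give $R=1$, contrary to Lemma 3. So $m>q$. Spreading the $x_i$ evenly over the shattered strata gives $R\ge\frac12\sqrt{q/m}$, by Khintchine's inequality. Hence $q\le C\alpha^2m\le C\alpha\sqrt t\,L^2$.

   For $1/112\le\alpha\le1/10$, the same bound $q\le C\sqrt t\,L^2$ needs a prior with a larger separation. Repeat Steps 1–3 of Lemma 3 with a small universal constant $\eta$ in place of $\alpha$, and suppose that $q\ge m$. Take distinct shattered $x_i$. Use $(2+4\eta)m$ in place of the normalizer $4m$, and the validity condition $\sum_iw_i\le(1+4\eta)m$. The weights have mean at most $1+\eta$. Step 3 therefore goes through with $C_1$ depending only on $\eta$.

   On shattered strata, $F(v)=\|v\|_1$. With probability at least $0.94$, this is within $20\eta$ of $a/(2+4\eta)$ under prior $a$. For small $\eta$, these two ranges are more than $0.4\ge4\alpha$ apart. The estimator would then distinguish the priors, a contradiction. Hence $q<m\le C\sqrt t\,L^2$.

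   Sauer's lemma gives $\log|\Pi|\le q\log(ed)$ when $q$ is the VC dimension. Apply Lemma 2 with $\mathcal G_0=\mathcal G$ and $\zeta=0$, and use (3).

3. *Part (c).* Let all $N$ participants use $K_p$. Relative to $K_p\nu_p$, a message has density $1+\langle\phi_z,v\rangle$, where $\phi_z=\varepsilon k_*f_z/K_p\nu_p$. We have $\|\phi_z\|_\infty\le\varepsilon$, and $\phi_z$ has mean zero under $K_p\nu_p$. Let $\Sigma$ be its covariance under that law. Then
   $$\mathbb E_v\phi_Z=\Sigma v,\qquad\chi^2(K_p\nu\,\|\,K_p\nu_p)=v^\top\Sigma v .$$

   Let $\bar\phi$ be the sample mean. Let $\widehat v$ min{}imize $y^\top\Sigma y-2\langle\bar\phi,y\rangle$ subject to $|y_j|\le p_j$. Put $u=(\widehat v-v)/2$, so that $\pm u$ are admissible contrasts. Comparing the objective at $\widehat v$ and at $v$ gives
   $$\mathbb E\,u^\top\Sigma u\le\mathbb E\langle\bar\phi-\Sigma v,u\rangle\le\sum_jp_j\,\mathbb E|(\bar\phi-\Sigma v)_j|\le\varepsilon/\sqrt N .$$

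   Return a maximizer for $\widehat v$. By (4) and Lemma 1, its regret is at most
   $$\mathbb E\{F(u)+F(-u)\}\le10\alpha+16\alpha\big(n\varepsilon/\sqrt N\big)^{1/2}.$$
   This is at most $11\alpha$ for $N=\lceil16^4n^2\varepsilon^2\rceil$. ∎

### Proof of Theorem 2

Set $r=s$ for part (a) and $r=1$ for part (b). For a large universal constant $C_2$, put

$$\eta=\alpha/7,\qquad h=s/\eta,\qquad d=\lceil sr/\eta^2\rceil,\qquad\Gamma=C_2\sqrt{\log d},\qquad\kappa=1/(\Gamma\sqrt s).$$

For large $s$ we have $d\le s^3$ and $\Gamma^2\le s$.

1. *Features.* We choose vectors $\varphi_{ia}\in\{\pm1\}^d$, for $i\in[s]$ and $a\in[r]$. Write $z_i(u)=(\sqrt s/\Gamma)\max_a|\langle\varphi_{ia},u\rangle|$. We require, for all real arrays $\beta$ and all $u\in\mathbb R^d$,
   $$\Big\|\sum_{i,a}\beta_{ia}\varphi_{ia}\Big\|_2^2\le2d\|\beta\|_2^2, \tag{5}$$
   $$\Big(\frac1s\sum_iz_i(u)^2\Big)^{1/2}\le\max\{\|u\|_1,\,s\|u\|_\infty\}. \tag{6}$$

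   Independent fair signs satisfy both with probability tending to one. For (5), the operator norm of a $d\times sr$ sign matrix is at most $\sqrt d+C(\sqrt{sr}+x)$ with probability $1-2e^{-x^2}$ [Vershynin, 2018, Theorem 4.6.1]. Here $sr/d\to0$.

   For (6), convexity reduces the claim to vectors $u$ with exactly $s$ nonzero entries, each $\pm1/s$. Fix such a $u$ and one index $a_i$ for each $i$. The variables $\xi_i=\sqrt s\langle\varphi_{ia_i},u\rangle$ are independent, and $\mathbb Ee^{\xi_i^2/4}\le\sqrt2$. Thus $\Pr\{\sum_i\xi_i^2>s\Gamma^2\}\le2^{s/2}e^{-s\Gamma^2/4}$. Take a union bound over at most $(2dr)^s$ choices.

2. *The class.* Define
   $$\mathcal L=\Big\{\kappa\sum_{i,a}\beta_{ia}\varphi_{ia}:\ \sum_a|\beta_{ia}|\le1\text{ for all }i\Big\},\qquad\mathcal G=\big(\mathcal L+\{y:\|y\|_1\le h\}\big)\cap[-1,1]^d .$$
   The support function of $\mathcal L$ is the seminorm $T(u)=s^{-1}\sum_iz_i(u)$, which is bounded by the right side of (6). Support functions add under Minkowski sums and combine by infimal convolution under this intersection. Hence
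   $$F(v)=\min_u\{\|v-u\|_1+T(u)+h\|u\|_\infty\}.$$

3. *A one-parameter formula.* Let $v^\lambda$ be $v$ clipped coordinatewise to $[-\lambda,\lambda]$, and put
   $$J(\lambda)=\|v-v^\lambda\|_1+T(v^\lambda)+h\lambda\ \ge F(v).$$
   A minimizer $u$ in Step 2 has $h\|u\|_\infty\le F(v)\le1$. For $\lambda\ge\|u\|_\infty$, coordinatewise comparison and (6) give
   $$\|v-u\|_1=\|v-v^\lambda\|_1+\|v^\lambda-u\|_1,\qquad T(v^\lambda)\le T(u)+\|v^\lambda-u\|_1+2s\lambda .$$
   Therefore $J(\lambda)\le F(v)+h(\lambda-\|u\|_\infty)+2s\lambda$.

   Let $\lambda$ range over the grid $\{j\eta/h:1\le j\le\lceil1/\eta\rceil\}$. The minimum of $J$ on this grid is within $5\eta$ of $F(v)$.

4. *Estimating the value.* One vector query gives $\widehat v$ with $\|\widehat v-v\|_\infty\le\gamma:=\eta^2/h$. Its resource is $C\eta^{-6}s^2\log d$.

   Fix a grid value $\lambda$, so that $\gamma\le\eta\lambda$. Put $\omega_j=\min\{1,\lambda/|\widehat v_j|\}$ and $\widetilde v_j=\omega_jv_j$. If $|v_j|\le\lambda/2$, then $|\widehat v_j|\le\lambda$ and $\widetilde v_j=v_j^\lambda$. At most $2/\lambda$ coordinates remain, and each has $|\widetilde v_j-v^\lambda_j|\le2\gamma$. Using (6),
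   $$|T(\widetilde v)-T(v^\lambda)|\le4\eta,\qquad\Big|\sum_j(|\widehat v_j|-\lambda)_+-\|v-v^\lambda\|_1\Big|\le2\eta .$$

   Inequality (6) also gives $s^{-1}\sum_iz_i(\widetilde v)^2\le1$. Average $z_i(\widetilde v)$ over $C\eta^{-3}$ uniformly drawn groups $i$. By Chebyshev's inequality, these averages are within $\eta$ of $T(\widetilde v)$ at all grid values, with probability at least $0.99$.

   For each drawn group, estimate the $r$ numbers $\langle\varphi_{ia},\widetilde v\rangle=\mathbb E[S\,\omega_X\varphi_{ia}(X)]$ with tolerance $\eta/\sqrt s$. This determines $z_i(\widetilde v)$ within $\eta$. The total resource of these queries is $C\eta^{-6}sr\log d$.

   We obtain $F(v)$ within $13\eta$. One more query, for $\mathbb EY$, gives $V(P)$ within $7\eta=\alpha$.

   With public uniform strata, $\|v\|_\infty\le1/d\le\eta/h$. Then $v^\lambda=v$ on the whole grid, and the first query can be omitted. This proves both bounds on $t_{\rm val}$.

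5. *A prior for learning.* Take uniform strata. Let the $\beta_{ia}$ be independent, equal to each of $\pm1$ with probability $1/(4r)$, and otherwise zero. Put $\theta=\kappa\sum\beta_{ia}\varphi_{ia}$. Use the contrast $v=\theta/d$ if $\|\theta\|_\infty\le1$, and $v=0$ otherwise. For large $C_2$, Bernstein's inequality gives $\Pr\{\|\theta\|_\infty>1/2\}\le1/d$. The same bound holds with any one coefficient set to zero.

   Let $g\in\mathcal L$ be the part of $\theta$ contributed by groups with exactly one nonzero coefficient. Each group has this property with probability at least $1/4$. Cross terms vanish by sign symmetry, so $\mathbb E\langle g,\theta\rangle/d\ge1/(4\Gamma^2)$. Hoeffding's inequality gives $\Pr\{\|g\|_\infty>1\}\le1/d$.

   By (5), $|\langle g,\theta\rangle|/d\le2\kappa^2\|\beta\|_2^2$, and $\mathbb E\|\beta\|_2^4\le s^2$. Since $F\ge0$, applying Cauchy–Schwarz on the exceptional events gives, for large $s$,
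   $$\mathbb EF(v)\ge\Gamma^{-2}\big(\tfrac14-3d^{-1/2}\big)\ge1/(5\Gamma^2). \tag{7}$$

6. *What a learner can attain.* Consider a protocol with $N$ participants. Let $f_l$ be the probe of its $l$th kernel, and put $\mathcal E_{ia}=\sum_l\langle f_l,\varphi_{ia}/d\rangle^2$. By (5), $\sum_{i,a}\mathcal E_{ia}\le2N$.

   Let $M_0,M_+,M_-$ be the transcript laws given $\beta_{ia}=0,1,-1$. Condition on the other coefficients. Outside probability $1/d$, all three resulting contrasts equal $\theta/d$. Apply (2), the chain rule under $\beta_{ia}=0$, and Pinsker's inequality. Since $\Pr\{\beta_{ia}=0\}\ge1/2$,
   $$\mathrm{TV}(M_0,M_\pm)\le1/d+\varepsilon\kappa\,(\mathbb E\,\mathcal E_{ia})^{1/2}.$$

   The posterior mean $\bar\beta$ satisfies $\mathbb E\bar\beta_{ia}^2\le\mathbb E|\bar\beta_{ia}|=\mathrm{TV}(M_+,M_-)/(2r)$. Summing with Cauchy–Schwarz,
   $$\mathbb E\|\bar\beta\|_2^2\le s\Big\{\frac1d+\Big(\frac{2N\varepsilon^2}{\Gamma^2s^2r}\Big)^{1/2}\Big\}.$$

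   For any output $\widehat g\in[-1,1]^d$, (5) gives
   $$\mathbb E\langle\widehat g,v\rangle\le\big(2\kappa^2\,\mathbb E\|\bar\beta\|_2^2\big)^{1/2}+\frac1{\Gamma\sqrt d}.$$
   The last term accounts for the event $\|\theta\|_\infty>1$.

   If $N\varepsilon^2\le c\,s^2r/\Gamma^2$ and $s$ is large, the right side is at most $1/(10\Gamma^2)$. By (7), the Bayes regret is then at least $1/(20\Gamma^2)$. Since $\Gamma^2\asymp\log s$, both lower bounds follow. ∎

### Proof of Theorem 3

We write $p(E)$ and $v(E)$ for sums over a set $E$ of strata.

**Upper bounds.** We have

$$V(P)=\mathbb EY+\tfrac12v([d])-\min_{j_0}v(\{x<j_0\}),$$

so the task is to estimate the minimum. Put $\delta=\alpha/12$, $k=\lceil b^{1/3}\rceil$ and $w=\lceil b/k\rceil$.

After padding with empty strata, write each stratum as $k$ blocks of $w$ bits. Prefixes of whole blocks form an ordered tree of depth $k$, whose nodes are intervals of strata. The protocol below estimates at most $(b/\alpha)^C$ numbers. We therefore run each query of tolerance $\gamma$ at resource $C\gamma^{-2}\log(b/\alpha)$, and all answers are accurate with probability at least $0.99$.

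1. *Naming the heavy nodes.* Publicly give every nonroot node an independent uniform name in $[M]$, where $M=\lceil10^4k^2/\delta^2\rceil$. A *bucket* is the union of the nodes with a given depth and name. Let $q$ be its mass, and $q_1$ the mass of its heaviest node.

   At one depth, $\sum q(q-q_1)$ is at most the probability that two independent participants lie in different nodes with the same name. Its expectation is at most $1/M$. By Markov's inequality, with probability at least $0.99$ the total of $q-q_1$ over all buckets with $q\ge\delta$, at all depths, is at most $\delta/(100k)$.

   Outside a set of this mass, a participant in such a bucket belongs to its heaviest node. Queries about these nodes can thus be posed through their names, with bias at most $\delta/(50k)$. All tolerances below are at least $\delta/(4k)$, so halving them absorbs the bias.

   At each depth, estimate all bucket masses with tolerance $\delta/2$. Call a node *known* if it is the root, or the heaviest node of a bucket with estimate at least $2\delta$. Known nodes have mass at least $\delta$, and their masses are estimated within $\delta$. Every node of mass at least $3\delta$ is known.

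   For known nodes $u,u'$ at adjacent depths, query $p(u\cap u')$ with tolerance $\delta/3$. This reveals all parent relations among them. Let $\mathcal T$ be the tree of known nodes whose ancestors are all known. It contains every node of mass at least $3\delta$ and has at most $1/\delta$ leaves.

2. *Landmarks.* On each root-to-leaf path of $\mathcal T$, and for each integer $0\le j\le2/\delta$, mark the deepest node with estimated mass at least $j\delta$, if there is one. Mark the root too. There are at most $C\delta^{-2}$ marked nodes, called *landmarks*. Every $u\in\mathcal T$ contains a landmark $u'$ with $p(u\setminus u')\le3\delta$.

   A *local cutoff* of a node is an endpoint of that node or of one of its children. Let $j_0$ be a stratum, and let $u$ be the deepest node of $\mathcal T$ containing it.

   - If $u'\ne u$, then $j_0\in u\setminus u'$. Mass at most $3\delta$ separates $j_0$ from an endpoint of $u'$.
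   - If $u'=u$, then either $u=\{j_0\}$, or $j_0$ lies in a child of mass less than $3\delta$.

   The cutoff that treats nobody is an endpoint of the root. Restricting the minimum to local cutoffs of landmarks therefore changes it by at most $3\delta$.

3. *Searching inside a landmark.* For a landmark $u$ of depth less than $k$, let $H(a)$ be the mass of its first $a$ children, for $0\le a\le2^w$. For each target $j\delta\in[0,1]$, run a binary search using $w$ queries of tolerance $\delta$. It returns $a$ with $H(a)\le(j+1)\delta$, and with $H(a+1)\ge(j-1)\delta$ unless $a+1=2^w$.

   Retain all these values $a$ and $a+1$, together with $0$ and $2^w$. Two consecutive retained values are either adjacent integers or differ in $H$ by at most $4\delta$. Otherwise, a target more than $\delta$ from both would have produced a retained value between them.

   At each retained value, query with tolerance $\delta$ the contrast of the corresponding initial part of $u$. This gives the minimum of $v(u\cap\{x<j_0\})$ over local cutoffs within $5\delta$. For a landmark of depth $k$, one query suffices.

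4. *Measuring the contrast to the left of a landmark.* Let $u_0,\dots,u_i=u$ be the path to a nonroot landmark. For $l<i$, let $a_l$ be the contrast of the part of $u_l$ to the left of $u_{l+1}$, and put $m_l=p(u_l\setminus u_{l+1})$. We need $\sum_la_l$, and we know that $|a_l|\le m_l$.

   One vector query estimates every $m_l$ with tolerance $1/k$. Put $\rho_l=\widehat m_l+2/k\ge m_l+1/k$, and $Z=\sum_l\rho_l\le4$. Draw $l$ with probability $\rho_l/Z$. Then $Za_l/\rho_l$ is unbiased for $\sum_la_l$ and is bounded by $4$ in absolute value. By Chebyshev's inequality, averages of $C\delta^{-4}$ draws are accurate within $\delta$ for all landmarks, with probability at least $0.99$.

   For each draw, read the last block of $u_{l+1}$ one bit at a time. The mass of the part of $u_{l+1}$ in which a given bit is one is either zero or at least $\delta$, so tolerance $\delta/3$ suffices. Participants can now tell whether they lie in the set defining $a_l$. Query $a_l$ with tolerance $\delta/(4k)$, which adds at most $\delta$ to the error.

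5. *Accounting.* Steps 2–4 determine the required minimum within $10\delta$. Two further queries give $V(P)$ within $\alpha$. The total resource is at most $C\delta^{-8}(w+k^2)\log(b/\alpha)$. The protocol halts if it would exceed this budget, which happens only on a failure event.

   To learn a cutoff, apply Step 3 to the whole ordered set, with $b$ in place of $w$ and failure probability $\alpha/2$. Return the best retained cutoff. The regret is at most $6\delta+\alpha/2=\alpha$, and the resource is at most $C\alpha^{-3}b\log(b/\alpha)$.

**Lower bounds.** Put $\ell=\lfloor\log_8d\rfloor$. Identify $8^\ell$ strata with $\{0,\dots,7\}^\ell$ in lexicographic order.

6. *A hidden path.* Draw $y$ uniformly from these strings. Given $y$, generate a participant as follows. Draw a uniform position $i\in[\ell]$ and a fair sign $\sigma$, and set
   $$X=(y_1,\dots,y_{i-1},\ y_i+\sigma\bmod8,\ \text{a uniform suffix}).$$
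   Under the *alternative*, $S=\sigma$, and we call the contrast $v_y$. Under the *null*, $S$ is an independent fair sign. The two laws have the same stratum probabilities.

   For the rule $g$ with cutoff $y$, the value $\langle g,v_y\rangle$ is the fraction of positions with $y_i\notin\{0,7\}$. Hence
   $$\mathbb EF(v_y)\ge3/4,\qquad\Pr\{F(v_y)\ge1/2\}\ge1/2. \tag{8}$$

7. *A fixed function sees little.* For $f\in[-1,1]^d$, put $G_f(y)=\ell\langle f,v_y\rangle$. We claim that
   $$\mathbb E\,e^{|G_f(y)|/4}\le3. \tag{9}$$

   Let $f_i$ be the mean of $f$ over uniform strings with the first $i$ digits given. Then $G_f=\sum_i\Delta_i$, where
   $$\Delta_i=\tfrac12\{f_i(y_{<i},y_i+1)-f_i(y_{<i},y_i-1)\}$$
   and addition is modulo $8$. Since $y_i$ is uniform, the $\Delta_i$ are martingale differences, and $|\Delta_i|\le1$.

   The conditional variance $V_i$ of $\Delta_i$ is at most the conditional variance of $f_i(y_{\le i})$ given $y_{<i}$. The sequence $f_i(y_{\le i})$ is a martingale bounded by one. Therefore $\mathbb E[\sum_{j\ge i}V_j\mid y_{<i}]\le1$.

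   Put $\Omega=\sum_iV_i$. We have $\Omega^q\le q!\sum_{i_1\le\dots\le i_q}V_{i_1}\cdots V_{i_q}$, and successive conditioning gives $\mathbb E\Omega^q\le q!$. In particular $\mathbb Ee^{\Omega/4}\le2$.

   The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm G_f/2-\Omega/4}\le1$. Cauchy–Schwarz then yields $\mathbb Ee^{\pm G_f/4}\le\sqrt2$, which proves (9).

8. *A function chosen from the transcript sees little.* Run a protocol of resource $t=n\varepsilon^2$, under either the null or the alternative. Let $f$ be computed from its transcript and independent randomness. We claim that
   $$\mathbb E\langle f,v_y\rangle^2\le C(1+t)^2/\ell^2. \tag{10}$$

   Let $\iota$ be the log-likelihood ratio of the transcript law given $y$ to its marginal law. Changing measure so that $y$ and the transcript are independent, (9) gives $\mathbb Ee^{|G_f|/4-\iota}\le3$. Thus $\mathbb E(|G_f|/4-\iota)_+^2\le C$.

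   By Jensen's inequality, $\iota$ is at most the average, over an independent copy $y'$, of the log-likelihood ratio of $y$ to $y'$. Given $y$ and $y'$, that ratio is a sum of $n$ terms bounded in absolute value by $\varepsilon$. By (1), their conditional means lie in $[0,3\varepsilon^2]$. Hence $\mathbb E\iota_+^2\le2t+18t^2$, and (10) follows.

9. *Conclusions.* Consider a valid welfare estimator. For each $y$ with $F(v_y)\ge1/2$, the null and alternative welfares differ by at least $1/4>2\alpha$. Apply separation, (8), the chain rule under the null, and (2). With $f_l$ now denoting the probe of the $l$th kernel, (10) gives
   $$0.64\le\varepsilon^2\sum_{l=1}^n\mathbb E\langle f_l,v_y\rangle^2\le C\,t(1+t)^2/\ell^2 .$$
   Hence $t\ge c\,\ell^{2/3}$.

   For a noninteractive protocol, the probes are independent of $y$. Then (9) replaces the right side by $Ct/\ell^2$, which gives $t\ge c\,\ell^2$.

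   Finally, run any learner under the alternative and apply (10) to its output. By (8), its Bayes regret is at least $3/8-C(1+t)/\ell$. Regret at most $1/10$ therefore requires $t\ge c\,\ell$ for large $d$. Since $\ell\asymp b$, the proof is complete. ∎
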